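# Linear Value Factorization beyond Rich Observations: Credit Assignment, Exploration Thresholds and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear value factorization writes a team's action-value function as a sum of individual terms. Wang et al. (2021) derived its fitted Q-iteration update in closed form and showed that on-policy data yield a fixed point with an optimal policy. Both results require every agent to decode the global state. The second is also local, and it needs an exploration rate exponentially small in the number of agents. We show that the part of the update that determines behavior has a closed form in every Dec-POMDP: it is an independent Q-learning backup plus a bonus generated by the teammates' maximization. This gives optimal fixed points in episodic Dec-POMDPs at a polynomial exploration rate. In the original model, we find a necessary and sufficient condition on the exploration rate, of order $1/n$ for $n$ agents. Finally, we show that on-policy training can diverge at arbitrarily small exploration rates, and that inertia or averaging gives convergence to equilibrium from every initialization.

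## 1 Introduction

Value-decomposition networks (VDN) [1] train a team by fitting a sum $Q_{\rm tot}=\sum_iQ_i$ to a shared temporal-difference target. Each $Q_i$ reads only the private history of agent $i$, so the learned policy can be executed without communication. The true value function is seldom a sum of this kind, and it is not obvious what the method computes.

Wang, Ren, Han, Ye and Zhang [2] studied this question through fitted Q-iteration with linear value factorization (FQI-LVF). Their Theorem 1 identifies one iteration with a counterfactual credit assignment. Their Theorem 2 uses this formula to show that, with $\epsilon$-greedy on-policy data, some fixed point has the optimal greedy policy.

Three restrictions remain. First, both theorems assume *rich observations*, meaning that each private observation reveals the state. The authors give evidence that no closed form exists without their assumptions, and ask whether these can be relaxed. Second, for rewards in $[0,1]$ and minimum action gap $\Delta$, their fixed-point proof requires

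$$\epsilon\le \frac{(1-\gamma)^2\Delta}{n^3|\mathcal A|^{n-1}2^{n+4}}.\tag{1}$$

Third, the guarantee concerns only value functions that are already near the optimum.

This paper addresses all three restrictions. Our contributions are as follows:

1. We give a closed-form recursion for FQI-LVF in arbitrary Dec-POMDPs, up to baselines that affect no decision (Theorem 1). It needs only a pairwise independence condition on the data, and this condition is necessary for the counterfactual formula.
2. We extend the optimal fixed-point theorem to episodic Dec-POMDPs, with a polynomial exploration rate (Theorem 2).
3. In the model of [2], we replace (1) by a necessary and sufficient condition (Theorem 3). In particular, for $\Delta\le1$ it suffices that $\epsilon\le(1-\gamma)\Delta/(2n)$.
4. We show that the on-policy algorithm of [2] is not globally stable (Proposition 1). With two simple changes to its outer loop, we prove global convergence in generic episodic Dec-POMDPs (Theorem 4) and, at a polynomial rate, in all discounted rich-observation problems (Theorem 5).

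As in [2], the individual functions are tabular and each regression is solved exactly for the data distribution.

## 2 Related Work

The closest work is [2], whose formula is an instance of Hoeffding's projection for independent variables [3]. Dou, Kuba and Yang [4] give statistical guarantees for additive fitted Q-iteration with neural networks and a fixed sampling distribution. They treat games with additive rewards and transitions, and approach other games by projection.

Wan et al. [5] and Tao et al. [6] study which greedy joint actions are stable when a factorized function is fitted to a given payoff table. Ye et al. [7] show that value decomposition can become stuck at suboptimal solutions. Li [8] relates additive values to a general policy-projection equation. Our analysis accounts for two effects that a fixed payoff table does not have: the target depends on the previous fit, and one private history is shared by many joint histories. We know of no earlier closed-form recursion or optimal fixed-point theorem for FQI-LVF in general Dec-POMDPs.

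We borrow several ideas. Lyu et al. [9] showed that a decentralized critic learns the conditional expectation of a centralized one, and such conditional expectations are our coordinates. Improving one agent at a time is the principle of JESP [10], and random inertia is a standard way to make that happen [11, 12]. The proof of Theorem 5 adapts the argument of Baudin and Laraki [13] for fictitious play in identical-interest stochastic games.

## 3 Notations and Preliminaries

### 3.1 Decentralized Partially Observable Markov Decision Process (Dec-POMDP)

There are $n\ge2$ agents, a finite state space $\mathcal S$, finite observation sets, and a finite individual action set $\mathcal A$ with $|\mathcal A|\ge2$. A joint action $\mathbf a$ in state $s$ yields a shared reward and generates the next state and observations. The observations may be arbitrarily correlated. Rewards lie in $[0,1]$ unless stated otherwise.

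The private history of agent $i$ is $h_{t,i}=(x_{0,i},a_{0,i},\dots,x_{t,i})$, where the $x_{t,i}$ are its observations. We consider only histories of positive probability under the data.

A *discounted* problem has infinite horizon and $\gamma\in(0,1)$. An *episodic* problem has stages $t=0,\dots,H-1$, rewards $r_t(s,\mathbf a)$, $\gamma=1$, and zero values at stage $H$.

Under a *decentralized* policy $\pi$, agents draw their actions independently from $\pi_i(\cdot|h_i)$. Its expected return is $J(\pi)$. It is a *Nash equilibrium* if no agent can increase $J$ by changing its own policy. We write $\pi_i^\epsilon=(1-\epsilon)\pi_i+\epsilon\,\mathrm{Unif}(\mathcal A)$ and $\operatorname{sp}(v)=\max v-\min v$.

### 3.2 Fitted Q-Iteration with Linear Value Factorization (FQI-LVF)

Let $Q_{\rm tot}(\mathbf h,\mathbf a)=\sum_iQ_i(h_i,a_i)$, and let $D$ be a distribution of trajectories. One iteration $Q^+=\mathcal T_DQ$ minimizes, for each $t$,

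$$\mathbb E_D\big(y_t-Q^+_{\rm tot}(\mathbf h_t,\mathbf a_t)\big)^2,\qquad y_t=r_t+\gamma\sum_j\max_bQ_j(h_{t+1,j},b).$$

When $D$ is generated by a policy $\mu$, we write $\mathcal T_\mu$. *On-policy FQI-LVF* repeats $Q\leftarrow\mathcal T_{\pi^\epsilon}Q$, where $\pi$ is greedy for the current $Q$.

**Definition 1.** A pair $(Q,\pi)$ is an *on-policy fixed point* if each $\pi_i(\cdot|h_i)$ is supported on the maximizers of $Q_i(h_i,\cdot)$, and $Q$ solves the regression that defines $\mathcal T_{\pi^\epsilon}Q$.

### 3.3 Rich Observations (Dec-ROMDP)

The model of [2] is a discounted problem in which the observations are independent given the state and each observation determines the state. Each $Q_i$ reads only the current observation, and the data cover all states. After one iteration, $Q_{\rm tot}$ depends only on $(s,\mathbf a)$, so in this model we treat values and policies as functions of $s$.

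Put $V(s)=\max_{\mathbf a}Q_{\rm tot}(s,\mathbf a)$ and $y=r+\gamma PV$, where $P$ is the transition kernel. For a decentralized policy $\mu$ of full support, Theorem 1 of [2] gives

$$Q^+_{\rm tot}(s,\mathbf a)=\sum_i\mathbb E_{a'_{-i}\sim\mu_{-i}}\,y(s,a_i,a'_{-i})-(n-1)\,\mathbb E_{\mathbf a'\sim\mu}\,y(s,\mathbf a').\tag{2}$$

## 4 Implicit Credit Assignment under Partial Observability

Without rich observations, the inputs of different agents are dependent and (2) fails. The remedy is to track a different set of coordinates. All proofs are given in the appendix.

**Assumption 1 (Pairwise Decentralized Data).** Under $D$, the conditional probabilities $\mu_i(b|h_i)=\Pr(a_{t,i}=b\mid h_{t,i}=h_i)$ are positive. For all $t$ and $i\ne j$, the action $a_{t,i}$ is independent of $(h_{t,j},a_{t,j})$ given $h_{t,i}$.

Every decentralized policy of full support satisfies this assumption. So do some correlated policies, such as three agents drawing bits uniformly subject to even parity.

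Define the *marginals* of $Q$ and its *greedy gains* by

$$q_i(h_i,a_i)=\mathbb E_D[Q_{\rm tot}(\mathbf h,\mathbf a)\mid h_i,a_i],\qquad g_i(h_i)=\max_bq_i(h_i,b)-\sum_b\mu_i(b|h_i)q_i(h_i,b).$$

**Theorem 1.** Consider any discounted or episodic Dec-POMDP, and suppose Assumption 1 holds.

**(a)** The difference $Q_i(h_i,a_i)-q_i(h_i,a_i)$ does not depend on $a_i$. The marginals determine $Q_{\rm tot}$ on the support of $D$.

**(b)** Every solution $Q^+=\mathcal T_DQ$ satisfies

$$Q_i^+(h_i,a_i)=\mathbb E_D[y_t\mid h_i,a_i]-c_i(h_i)\tag{3}$$

for some baselines $c_i$. With primes denoting the next stage, its marginals are

$$q_i^+(h_i,a_i)=\mathbb E_D\Big[\underbrace{r_t+\gamma\max_bq_i(h_i',b)}_{\text{independent Q-learning}}+\underbrace{\gamma\sum_{j\ne i}g_j(h_j')}_{\text{teammates' greedy gains}}\ \Big|\ h_i,a_i\Big].\tag{4}$$

Conversely, suppose the $\mu_i$ are positive and (3) holds for every target $y_t(\mathbf h_t,\mathbf a_t)$ and every minimizer. Then Assumption 1 holds.

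**Solution Space.** The right side of (4) involves only the previous marginals. On a fixed dataset it therefore gives every action comparison at every iteration, with no linear system to solve. We do not give a formula for the baselines, since they cancel from the recursion.

In an episodic problem, $H$ iterations on data from $\mu$ reach a fixed point $Q[\mu]$ whose marginals do not depend on the initialization. Unrolling (4) shows that these marginals at stage $t$ are

$$q_i(h_i,a_i)=q_i^\mu(h_i,a_i)+\mathbb E_\mu\Big[\sum_{\ell>t}\sum_jg_j(h_{\ell,j})\ \Big|\ h_i,a_i\Big],\tag{5}$$

where $q_i^\mu(h_i,a_i)=\mathbb E_\mu[\sum_{\ell\ge t}r_\ell\mid h_i,a_i]$. An action is thus credited with the true team return that follows it, plus all later greedy gains.

**Relation to Prior Work.** Wang et al. reduce least squares with a general binary design to one iteration of FQI-LVF in a Dec-POMDP. Their reduction gives each agent a single action, so the difficulty it identifies lies entirely in the baselines $c_i$. Theorem 1 shows that credit assignment is free of this difficulty.

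The proofs of (a) and (3) also apply when $Q_i$ and $\mu_i$ read only the current observation. Under rich observations they give $\sum_iq_i^+=Q^+_{\rm tot}+(n-1)\mathbb E[y\mid s]$, which recovers (2).

## 5 Linear Value Factorization with On-Policy Data

### 5.1 Optimal Fixed Points without Rich Observations

With $\epsilon$-greedy data, the gains in (5) are of order $\epsilon$. This suggests that an optimal policy should be stable. The obstacle lies at histories reached only by exploration, where the optimal policy does not determine what to do. We settle the behavior at these histories by a fixed-point argument.

Let $\pi^*$ be an optimal deterministic decentralized policy of an episodic Dec-POMDP. Let $\mathcal C$ be the set of private histories that it reaches with positive probability, and set

$$\Delta_J=J(\pi^*)-\max\{J(\pi):\pi\text{ is deterministic and differs from }\pi^*\text{ somewhere on }\mathcal C\}.$$

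The condition $\Delta_J>0$ says that the optimal policy is unique along its own trajectories. It plays the role of the uniqueness assumption in [2].

**Theorem 2.** In any episodic Dec-POMDP, if $0<\epsilon<\Delta_J/(4nH^2)$, there is an on-policy fixed point $(Q,\pi)$ such that every greedy policy of $Q$ is optimal.

The policy $\pi$ may randomize among tied actions outside $\mathcal C$. Note that $\Delta_J$ is a gap in expected return, so it can be small when $\pi^*$ reaches some history only rarely.

### 5.2 The Exact Exploration Threshold

We now return to the model and algorithm of [2]. For $0<\Delta<B$, let $\mathcal M(\Delta,B)$ be the class of Dec-ROMDPs with given $n,\mathcal A,\gamma$ and real rewards that satisfy

$$\Delta\le V^*(s)-Q^*(s,\mathbf a)\le B\qquad\text{for all }s\text{ and all }\mathbf a\ne\pi^*(s).$$

Every Dec-ROMDP with a unique optimal policy belongs to such a class. An $\epsilon$-greedy agent deviates with probability $\eta=\epsilon(1-1/|\mathcal A|)$. For $N\sim\mathrm{Binomial}(n,\eta)$, put

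$$p=(1-\eta)^{n-1},\qquad f_0=\Pr(N\le1),\qquad\Lambda=\frac{\mathbb E\,|1+(n-1)\eta-N|}{1-\eta}.$$

**Theorem 3.** Let $\epsilon\in(0,1]$. Every problem in $\mathcal M(\Delta,B)$ has an on-policy fixed point with unique greedy policy $\pi^*$ if and only if

$$p\,(1-\gamma\Lambda)>\Big(1-\frac\Delta B\Big)(1-\gamma f_0).\tag{6}$$

Under (6), on-policy FQI-LVF converges to this fixed point at the geometric rate $\gamma\Lambda<1$ from every $Q$ that has unique greedy policy $\pi^*$ and satisfies $\gamma\operatorname{sp}(V-V^*)<\Delta-(1-p)B$.

**Corollary 1.** Let $\delta=\Delta/B$ and $\epsilon_*=\frac1n\min\{\delta,\sqrt{(1-\gamma)\delta}\}$. Condition (6) holds for $\epsilon\le\epsilon_*/2$. If $\delta\le\frac12\le\gamma$, it fails for $\epsilon\ge8\epsilon_*$.

For rewards in $[0,1]$ we may take $B=1/(1-\gamma)$. When $\Delta\le1$, the rate $\epsilon\le(1-\gamma)\Delta/(2n)$ is then sufficient. Compared with (1), this removes the exponential dependence on $n$, the dependence on $|\mathcal A|$, and one factor of $1-\gamma$. Theorem 3 also proves that the values converge, while [2] obtains an invariant region containing a fixed point.

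### 5.3 Divergence Risk in On-Policy Training

Wang et al. exhibit divergence on uniformly random data when $\gamma>4/5$. Nearly greedy data do not remove this risk.

**Proposition 1.** There is a fully observed problem with two agents, two actions and two states in which on-policy FQI-LVF, started at $Q=0$ with ties broken toward action $0$, diverges whenever $2\gamma(1-\epsilon/2)^2\ge1$. In particular, for each $\gamma>1/2$ it diverges for all sufficiently small $\epsilon$.

In the example, either agent can improve the return by switching alone. The fit adds both gains, both agents switch, and neither gain is realized. Hence no global version of Theorem 3 holds for the unmodified algorithm.

## 6 Global Convergence of Linear Value Factorization

### 6.1 Inertia in Episodic Dec-POMDPs

The first remedy keeps the operator and the exploration rule, and only delays changes to the data policy.

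> **Algorithm 1: On-Policy FQI-LVF with Inertia.** Start from any $Q^{(0)}$ and a deterministic greedy policy $\pi^{(0)}$. For $k=0,1,\dots$:
>
> 1. Set $Q^{(k+1)}=\mathcal T_{(\pi^{(k)})^\epsilon}Q^{(k)}$.
> 2. Independently for each agent $i$ and stage $t$, with probability $1/2$ replace the stage-$t$ rule of $\pi_i^{(k)}$ by a deterministic greedy rule of $Q_i^{(k+1)}$. Call the result $\pi^{(k+1)}$.

**Theorem 4.** Fix the dynamics of an episodic Dec-POMDP. For all rewards outside a finite union of hyperplanes, there is $\epsilon_0>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0)$.

From every initialization, the pair $(Q^{(k)}_{\rm tot},\pi^{(k)})$ is almost surely eventually constant. The final pair is an on-policy fixed point, and its unique greedy policy is a deterministic Nash equilibrium. At least one absorbing pair has an optimal policy.

### 6.2 Averaging in Discounted Dec-ROMDPs

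The second remedy averages the target and the data policy at the same rate. It needs no gap or genericity assumption.

> **Algorithm 2: Averaged On-Policy FQI-LVF.** Start from any $V_0$ and any decentralized $\mu_0$ of full support. For $k=0,1,\dots$:
>
> 1. On data from $\mu_k$, fit $Q^{(k+1)}$ to the target $r+\gamma V_k(s')$. Let $\pi$ be greedy for $Q^{(k+1)}$.
> 2. Set $V_{k+1}=(1-\alpha_k)V_k+\alpha_k\sum_i\max_bQ_i^{(k+1)}(\cdot,b)$.
> 3. Set $\mu_{k+1,i}=(1-\alpha_k)\mu_{k,i}+\alpha_k\pi_i^{\epsilon_k}$ for each $i$, where $0\le\epsilon_k\le\alpha_k$.

The choice $\alpha_k=1$ gives on-policy FQI-LVF. We measure both the equilibrium gap of $\mu_k$ and the error of the learned value:

$$\mathrm{err}_k=\max\Big\{\max_{i,\sigma_i,s}\big(V^{\sigma_i,\mu_{k,-i}}(s)-V^{\mu_k}(s)\big),\ \big\|\max_{\mathbf a}Q_{\rm tot}^{(k+1)}(\cdot,\mathbf a)-V^{\mu_k}\big\|_\infty\Big\},$$

where $\sigma_i$ ranges over the policies of agent $i$.

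**Theorem 5.** In any Dec-ROMDP, let $L=1/(1-\gamma)$, $R=\max\{1,\|V_0\|_\infty\}$ and $0<\alpha_k\le1/(3n^2L^2)$. Then $-R\le V_k\le3RL$ for all $k$, and for every $K$,

$$\sum_{k<K}\alpha_k\,\mathrm{err}_k\le28\,|\mathcal S|RL^2\Big(1+n^2L\sum_{k<K}\alpha_k^2\Big).\tag{7}$$

If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then $V_k$ converges and $\mathrm{err}_k\to0$.

For $K\ge9n^2L^3$, the constant step $\alpha_k=1/(n\sqrt{LK})$ makes the average error at most $56|\mathcal S|RnL^{5/2}/\sqrt K$.

**Relation to Prior Work.** In [13], the value estimate moves toward the one-step value of the current mixed policy. Here it moves toward the greedy value of the additive fit. This adds the sum of all greedy gains, which is the term that causes the divergence in Proposition 1. The new step is to show that, at equal rates, the improvement of the data policy offsets this term to first order.

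## 7 Conclusion

The counterfactual interpretation of linear value factorization does not depend on rich observations. The recursion (4) holds in every Dec-POMDP, and it leads to optimal fixed points and global convergence in the episodic case. Under rich observations, condition (6) determines exactly how much exploration the optimal fixed point can tolerate.

**Scope of the Global Results.** Theorems 4 and 5 modify the outer loop and guarantee equilibrium, not optimality. Already in a one-stage game, a strict suboptimal equilibrium is absorbing for Algorithm 1 when $\epsilon$ is small. Theorem 4 gives no polynomial bound on $1/\epsilon_0$ or on the running time. The policy guarantee in Theorem 5 concerns the decentralized mixed policy $\mu_k$, not the last greedy policy.

**Open Directions.** We have not extended Theorems 2 and 4 to infinite horizons, and we have not analyzed finite samples. Replay buffers that pool several joint policies generally violate Assumption 1 and need a different analysis.

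## A Omitted Proofs in Section 4

**Proof of Theorem 1.** Fix a stage $t$. Write $\mathbb E_i[\cdot]=\mathbb E_D[\,\cdot\mid h_i,a_i]$. A bar denotes an average over an agent's own action, so that $\bar Q_j(h_j)=\sum_b\mu_j(b|h_j)Q_j(h_j,b)$.

*(a)* For $j\ne i$, Assumption 1 gives $\mathbb E_i[Q_j(h_j,a_j)]=\mathbb E_D[Q_j(h_j,a_j)\mid h_i]$. Hence $q_i-Q_i$ is a function of $h_i$ alone. In particular,

$$g_j(h_j)=\max_bQ_j(h_j,b)-\bar Q_j(h_j).\tag{8}$$

If all marginals vanish, then $\mathbb E_D[Q_{\rm tot}^2]=\sum_i\mathbb E_D[Q_i\,q_i]=0$. By linearity, the marginals determine $Q_{\rm tot}$ on the support of $D$.

*(b)* The regression at stage $t$ has finitely many unknowns. Setting its derivative in $Q_i^+(h_i,a_i)$ to zero gives $q_i^+=\mathbb E_i[y_t]$. Together with (a), this proves (3).

Next, for every $j$,

$$\mathbb E_D[Q_j(h_j',a_j')\mid h_i',h_j']=\bar Q_j(h_j').$$

For $j=i$ this is the definition of $\mu_i$. For $j\ne i$ it holds because $a_j'$ is independent of $h_i'$ given $h_j'$.

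Since $h_i'$ contains $(h_i,a_i)$, the tower property gives

$$\mathbb E_i\Big[\sum_j\bar Q_j(h_j')\Big]=\mathbb E_i[Q_{\rm tot}(\mathbf h',\mathbf a')]=\mathbb E_i[q_i(h_i',a_i')]=\mathbb E_i[\bar q_i(h_i')].$$

By (8), $y_t=r_t+\gamma\sum_j(\bar Q_j+g_j)(h_j')$. Therefore

$$q_i^+=\mathbb E_i\Big[r_t+\gamma\bar q_i(h_i')+\gamma\sum_jg_j(h_j')\Big].\tag{9}$$

Substituting $\bar q_i+g_i=\max_bq_i(\cdot,b)$ gives (4).

*Converse.* Let $y_t$ be the indicator of one value of $(h_j,a_j)$. Then $Q_j^+=y_t$, with all other components zero, is a minimizer. For $i\ne j$, equation (3) says that the conditional probability of this value given $(h_i,a_i)$ does not depend on $a_i$. This is the required independence. ∎

In an episodic problem, (9) determines the new marginals at stage $t$ from the old marginals at stage $t+1$. By backward induction, those at stage $t$ are constant and independent of the initialization after $H-t$ iterations. Applying (9) and the tower property repeatedly gives (5).

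## B Omitted Proofs in Section 5

### B.1 A Perturbation Lemma

For a decentralized policy $\pi$ in an episodic problem, put $\mu=\pi^\epsilon$. Define, backward in $t$,

$$\tilde q_i^{\,\pi}(h_i,a_i)=q_i^\mu(h_i,a_i)+\mathbb E_\mu\Big[\sum_{\ell>t}\sum_j\tilde g_j(h_{\ell,j})\ \Big|\ h_i,a_i\Big],$$

$$\tilde g_j(h_j)=\epsilon\Big(\max_b\tilde q_j^{\,\pi}(h_j,b)-\frac1{|\mathcal A|}\sum_b\tilde q_j^{\,\pi}(h_j,b)\Big).$$

**Lemma 1.** Suppose $0<n\epsilon H\le1/2$.

1. The function $\tilde q^{\,\pi}$ is continuous in $\pi$, and $0\le\tilde q_i^{\,\pi}-q_i^\mu\le2n\epsilon H^2$.
2. If $\pi$ is greedy for $\tilde q^{\,\pi}$ at all stages after $t$, then the marginals of $Q[\mu]$ equal $\tilde q^{\,\pi}$ at stage $t$ and all later stages.

*Proof.* All policies of the form $\pi^\epsilon$ reach the same finite set of histories. The conditional probabilities above are therefore continuous in $\pi$, and so is $\tilde q^{\,\pi}$.

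Suppose $0\le\tilde q^{\,\pi}\le2H$ at all stages after $t$. Then the later terms $\tilde g_j$ lie in $[0,2\epsilon H]$, so their sum lies in $[0,2n\epsilon H^2]\subseteq[0,H]$. Since $0\le q_i^\mu\le H$, backward induction proves the first claim.

If $q_j=\tilde q_j^{\,\pi}$ at some stage and $\pi_j$ is greedy there, then $g_j=\tilde g_j$ at that stage. Comparison with (5) proves the second claim by backward induction. ∎

### B.2 Proof of Theorem 2

Since $\Delta_J\le H$, Lemma 1 applies. Let $\mathcal K$ be the set of decentralized policies that agree with $\pi^*$ on $\mathcal C$. It is a finite product of simplices. Map $\pi\in\mathcal K$ to the set of policies in $\mathcal K$ that are greedy for $\tilde q^{\,\pi}$ outside $\mathcal C$.

This correspondence has nonempty convex values, and it has a closed graph by Lemma 1. By Kakutani's theorem, it has a fixed point $\pi$. Put $\mu=\pi^\epsilon$.

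Take $h_i\in\mathcal C$, $a^*=\pi_i^*(h_i)$ and $b\ne a^*$. Write $\pi[a]$ and $\mu[a]$ for the policies modified to play $a$ at $h_i$. The policy $\pi[a^*]=\pi$ generates the same trajectories as $\pi^*$. The policy $\pi[b]$ is a mixture of deterministic policies, each of which differs from $\pi^*$ at $h_i$. Hence

$$J(\pi[a^*])-J(\pi[b])\ge\Delta_J.$$

Some agent explores during an episode with probability at most $nH\epsilon$. A coupling therefore gives $|J(\mu[a])-J(\pi[a])|\le n\epsilon H^2$. It follows that

$$\Pr\nolimits_\mu(h_i)\,\big(q_i^\mu(h_i,a^*)-q_i^\mu(h_i,b)\big)=J(\mu[a^*])-J(\mu[b])\ge\Delta_J-2n\epsilon H^2>0.$$

Using $\Pr_\mu(h_i)\le1$ and Lemma 1, we obtain

$$\tilde q_i^{\,\pi}(h_i,a^*)-\tilde q_i^{\,\pi}(h_i,b)\ge\Delta_J-4n\epsilon H^2>0.$$

Thus $\pi$ is greedy for $\tilde q^{\,\pi}$ at every history. By Lemma 1, the marginals of $Q[\mu]$ are $\tilde q^{\,\pi}$. By Theorem 1(a), $(Q[\mu],\pi)$ is an on-policy fixed point. Every greedy policy of $Q[\mu]$ agrees with $\pi^*$ on $\mathcal C$ and is therefore optimal. ∎

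### B.3 Proof of Theorem 3

Relabel the actions in each state so that $\pi^*(s)=\mathbf 0$. Let $\mu=(\pi^*)^\epsilon$, and let $N(\mathbf a)$ count the nonzero coordinates of $\mathbf a$. By (2), on data from $\mu$,

$$Q^+_{\rm tot}(s,\mathbf 0)=\sum_{\mathbf a}f(\mathbf a)\,y(s,\mathbf a),\tag{10}$$

where

$$f(\mathbf a)=\mu(\mathbf a)\Big(\frac{n-N(\mathbf a)}{1-\eta}-(n-1)\Big)=\mu(\mathbf a)\,\frac{1+(n-1)\eta-N(\mathbf a)}{1-\eta}.$$

These weights satisfy $\sum f=1$, $\sum|f|=\Lambda$ and $f(\mathbf 0)=f_0$. The actions with $N(\mathbf a)=1$ have total weight

$$f_1=n(n-1)\eta^2(1-\eta)^{n-2}>0,$$

so $\Lambda-f_0\ge f_1>0$.

When $\gamma\Lambda<1$, put $w=(\Lambda-f_0)(B-\Delta)/(1-\gamma\Lambda)$. Then

$$\Delta-(1-p)B-\gamma w=pB-(B-\Delta)\frac{1-\gamma f_0}{1-\gamma\Lambda}.$$

Since the right side of (6) is positive, (6) is equivalent to

$$\gamma\Lambda<1\quad\text{and}\quad\gamma w<\Delta-(1-p)B.\tag{11}$$

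*Sufficiency.* Write $e=V-V^*$ and $A=V^*-Q^*$, so that $y=V^*-A+\gamma Pe$. Define

$$(\Phi e)(s)=\sum_{\mathbf a}f(\mathbf a)\big(-A(s,\mathbf a)+\gamma(Pe)(s,\mathbf a)\big).$$

This affine map is a $\gamma\Lambda$-contraction in the maximum norm. Subtract its values at two states, using $A(s,\mathbf 0)=0$ and $A\in[\Delta,B]$ elsewhere. This gives

$$\operatorname{sp}(\Phi e)\le(\Lambda-f_0)(B-\Delta)+\gamma\Lambda\operatorname{sp}(e)=(1-\gamma\Lambda)w+\gamma\Lambda\operatorname{sp}(e).$$

By (11), $\Phi$ preserves the set $\mathcal E=\{e:\gamma\operatorname{sp}(e)<\Delta-(1-p)B\}$. Its fixed point has span at most $w$, so it also lies in $\mathcal E$.

The teammates of agent $i$ all play $0$ with probability $p$. For $b\ne0$, equation (2) therefore gives

$$Q_i^+(s,0)-Q_i^+(s,b)\ge\Delta-(1-p)B-\gamma\operatorname{sp}(e).$$

This is positive for $e\in\mathcal E$. So $\pi^*$ remains the unique greedy policy, and by (10) the next error is $\Phi e$. The errors thus converge at rate $\gamma\Lambda$ to the fixed point of $\Phi$, which yields the required on-policy fixed point. Since $Q^+_{\rm tot}$ is affine in $e$, it converges at the same rate.

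*Necessity.* We construct a fully observed problem with states $+$, $-$ and $\circ$. Let $\sigma(\mathbf a)=+$ if $f(\mathbf a)>0$, and $\sigma(\mathbf a)=-$ otherwise. Put $\lambda=\min\{1,1/(\gamma\Lambda)\}$. The action $\mathbf 0$ has reward $0$ in every state.

- The *designated successor* is $\sigma(\mathbf a)$ in state $+$, and the opposite sign in state $-$. The process moves there with probability $\lambda$, and to $\circ$ otherwise. An action $\mathbf a\ne\mathbf 0$ has reward $-\Delta$ if its designated successor is $+$, and $-B$ otherwise.
- In state $\circ$, an action with $a_1\ne0$ has reward $-\Delta$ and leads to $+$. An action with $a_1=0$ leads to $-$, and has reward $-B$ unless it is $\mathbf 0$.

Here $V^*=0$ and $Q^*=r$, so the problem lies in $\mathcal M(\Delta,B)$. Suppose it has an on-policy fixed point with unique greedy policy $\pi^*$. By (10), the difference $d=V(+)-V(-)$ satisfies

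$$d=(\Lambda-f_0)(B-\Delta)+\lambda\gamma\Lambda\,d.$$

If $\gamma\Lambda\ge1$, then $\lambda\gamma\Lambda=1$ and this equation has no solution. Hence $\gamma\Lambda<1$ and $d=w$. For $b\ne0$, equation (2) now gives

$$0<Q_1(\circ,0)-Q_1(\circ,b)=\Delta-(1-p)B-\gamma w.$$

This proves (11). ∎

### B.4 Proof of Corollary 1

With $\theta=\gamma(\Lambda-f_0)/(1-\gamma f_0)$, condition (6) reads $p(1-\theta)>1-\delta$.

Suppose $\epsilon\le\epsilon_*/2$. Then $(n-1)\eta<1$, so $f(\mathbf a)<0$ whenever $N(\mathbf a)\ge2$. These negative weights have total absolute value $f_0+f_1-1\le f_1$. Hence $\Lambda-f_0\le2f_1\le2(n\eta)^2$. Since $\eta<\epsilon$,

$$p(1-\theta)\ge p-\theta\ge1-n\eta-\frac{2(n\eta)^2}{1-\gamma}>1-\delta.$$

Conversely, suppose (6) holds and $\delta\le\frac12\le\gamma$. Then $p>1-\delta$ and $\theta<\delta$. The first inequality gives $(n-1)\eta<-\log(1-\delta)\le\frac32\delta$. Therefore $n\epsilon\le4(n-1)\eta<6\delta$.

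Since $\Lambda\ge1$, we have $1-\gamma f_0\le1-\gamma+\gamma(\Lambda-f_0)$. The second inequality then gives $\gamma(1-\delta)(\Lambda-f_0)<\delta(1-\gamma)$. Consequently,

$$\frac{(n\epsilon)^2}{16}\le n(n-1)\eta^2p\le f_1\le\Lambda-f_0<4\delta(1-\gamma).$$

The two bounds together give $\epsilon<8\epsilon_*$. ∎

### B.5 Proof of Proposition 1

One state is absorbing with zero reward, and its value stays $0$. In the other state, the actions $(0,1)$ and $(1,0)$ earn $1$ and $1/2$, respectively, and leave the state unchanged. The actions $(0,0)$ and $(1,1)$ earn $0$ and lead to the absorbing state. Here $\eta=\epsilon/2$, and the hypothesis implies $\eta<1/3$.

Suppose the nonabsorbing state has value $V\ge0$ and greedy action $(0,0)$ or $(1,1)$. The two nonzero targets are $1+\gamma V$ and $\frac12+\gamma V$, which are within a factor of $2$ of each other. For either agent, switching has marginal $1-\eta$ times one of them, and staying has marginal $\eta$ times the other. So both agents switch, and the greedy action is again $(0,0)$ or $(1,1)$. By (2),

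$$V^+=\big((1-\eta)-\eta(1-\eta)\big)\big(\tfrac32+2\gamma V\big)=(1-\eta)^2\big(\tfrac32+2\gamma V\big)\ge V+\tfrac34.$$

Induction from $V=0$ proves divergence. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 4

*Generic rewards.* For deterministic $\pi$, the value $q_i^{\pi^\epsilon}(h_i,b)$ is linear in the rewards. Its coefficients are conditional probabilities, hence bounded rational functions of $\epsilon$. It therefore has a limit as $\epsilon\downarrow0$, which is again linear in the rewards.

Fix a stage-$t$ history $h_i$ and actions $b\ne c$. The difference of the corresponding limits is a nonzero linear functional: it equals $1$ when $r_t=\mathbf 1\{a_i=b\}$ and all other rewards vanish. Exclude the kernels of these finitely many functionals.

For the remaining rewards, there are $\kappa>0$ and $\epsilon_0>0$ such that every difference $q_i^{\pi^\epsilon}(h_i,b)-q_i^{\pi^\epsilon}(h_i,c)$ has constant sign and absolute value greater than $\kappa$ on $(0,\epsilon_0)$. Decrease $\epsilon_0$ so that $n\epsilon_0H\le1/2$ and $2n\epsilon_0H^2\le\kappa$. By Lemma 1, $\tilde q^{\,\pi}$ and $q^{\pi^\epsilon}$ then have the same unique maximizers.

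*Improvement.* Call $(i,t)$ *improvable* for $\pi$ if $\pi_i$ is not greedy for $q_i^{\pi^\epsilon}$ at some stage-$t$ history. Replacing this one rule by the greedy rule changes $J(\pi^\epsilon)$ by

$$(1-\epsilon)\sum_{h_i\text{ at stage }t}\Pr\nolimits_{\pi^\epsilon}(h_i)\Big(\max_bq_i^{\pi^\epsilon}(h_i,b)-q_i^{\pi^\epsilon}(h_i,\pi_i(h_i))\Big)>0.\tag{12}$$

Suppose the current policy $\pi$ has an improvable pair, and choose one, $(i,t)$, with $t$ largest. Then $\pi$ is greedy for $\tilde q^{\,\pi}$ after stage $t$. By Lemma 1 and Theorem 1(a), the greedy rule of $Q[\pi^\epsilon]$ at $(i,t)$ is the rule used in (12).

With probability $2^{-nH^2}$, the next $H-1$ rounds refresh nothing and the following round refreshes only $(i,t)$. On this event, the algorithm computes $Q[\pi^\epsilon]$, whatever its current values, and then strictly increases $J(\pi^\epsilon)$.

*Absorption.* If $\pi$ has no improvable pair, it is the unique greedy policy of $Q[\pi^\epsilon]$, by the same two results. The pair $(Q[\pi^\epsilon],\pi)$ is then an absorbing on-policy fixed point. It is reached after $H$ rounds without a refresh.

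Let $M$ be the number of deterministic joint policies. At most $M-1$ consecutive strict improvements are possible. Conditional on any past, absorption therefore occurs within $HM$ rounds with probability at least $2^{-nH^2M}$. Hence it occurs almost surely.

*Equilibrium.* Suppose $\pi$ has no improvable pair. This property holds simultaneously for all $\epsilon\in(0,\epsilon_0)$. Against $\pi_{-i}^\epsilon$, agent $i$ faces a finite-horizon MDP whose states are its private histories. In this MDP, $q_i^{\pi^\epsilon}$ is the action-value function of $\pi_i^\epsilon$.

Since $\pi_i$ is greedy for this function, backward induction gives $J(\sigma_i^\epsilon,\pi_{-i}^\epsilon)\le J(\pi^\epsilon)$ for every policy $\sigma_i$. Letting $\epsilon\downarrow0$ shows that $\pi$ is a Nash equilibrium.

Finally, decrease $\epsilon_0$ so that every deterministic maximizer of $\pi\mapsto J(\pi^\epsilon)$ also maximizes $J$. This is possible by continuity and finiteness. By (12), such a maximizer has no improvable pair, so it belongs to an absorbing pair. ∎

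### C.2 Proof of Theorem 5

Let $y_k=r+\gamma PV_k$. Define the following functions of the state:

$$F_k=\mathbb E_{\mu_k}y_k,\qquad G_k=\sum_i\Big(\max_b\mathbb E_{\mu_{k,-i}}y_k(\cdot,b,a_{-i})-F_k\Big)\ge0,\qquad u_k=F_k-V_k.$$

By (2), $\max_{\mathbf a}Q^{(k+1)}_{\rm tot}=F_k+G_k$. Hence

$$V_{k+1}-V_k=\alpha_k(u_k+G_k).\tag{13}$$

Let $P_k$ be the state transition matrix of $\mu_k$. The Bellman equation for $\mu_k$ gives

$$V^{\mu_k}-V_k=(I-\gamma P_k)^{-1}u_k.\tag{14}$$

*Step 1: cancellation of the greedy gains.* Fix a state. Let $\varphi(\alpha)$ be the expectation of $y_k$ under the product of the distributions $(1-\alpha)\mu_{k,i}+\alpha\pi_i^{\epsilon_k}$. Then $\varphi(0)=F_k$ and $|\varphi'(0)-G_k|\le n\epsilon_k\operatorname{sp}(y_k)$.

On $[0,1]$, the second derivative $\varphi''$ is a sum of $n(n-1)$ mixed second differences of expectations of $y_k$. Each has absolute value at most $2\operatorname{sp}(y_k)$. Taylor's theorem and $\epsilon_k\le\alpha_k$ give

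$$\varphi(\alpha_k)=F_k+\alpha_kG_k+\xi_k,\qquad|\xi_k|\le n^2\alpha_k^2\operatorname{sp}(y_k).$$

Also, $F_{k+1}=\varphi(\alpha_k)+\gamma P_{k+1}(V_{k+1}-V_k)$. Subtract $V_{k+1}$ and use (13). The two terms $\alpha_kG_k$ cancel, leaving

$$u_{k+1}=(1-\alpha_k)u_k+\alpha_k\gamma P_{k+1}(u_k+G_k)+\xi_k.$$

Put $d_k=\max\{0,-\min_su_k(s)\}$. Since $G_k\ge0$,

$$d_{k+1}\le(1-\alpha_k/L)\,d_k+n^2\alpha_k^2\operatorname{sp}(y_k).\tag{15}$$

*Step 2: boundedness.* We show by induction that $V_k\ge-R$ and $d_k\le2R$. Both hold at $k=0$.

If they hold at $k$, then (14) gives $V_k\le L+2RL\le3RL$. Thus $\operatorname{sp}(y_k)\le1+3RL+R\le5RL$. The step-size bound gives $5RLn^2\alpha_k\le2R/L$, so (15) yields $d_{k+1}\le2R$. Finally, $F_k+G_k\ge-R$, so $V_{k+1}\ge-R$.

*Step 3: summation.* Put $E=1+n^2L\sum_{k<K}\alpha_k^2$. Summing (15) gives $\sum_{k<K}\alpha_kd_k\le5RLE$. Since $|u_k|\le u_k+2d_k$, equation (13) gives, at every state,

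$$\sum_{k<K}\alpha_k(|u_k|+G_k)\le V_K-V_0+10RLE\le14RLE.$$

With $z_k=\max_s(|u_k|+G_k)(s)$, we obtain

$$\sum_{k<K}\alpha_kz_k\le14|\mathcal S|RLE.\tag{16}$$

By (14), $\|V^{\mu_k}-V_k\|_\infty\le Lz_k$. The Bellman optimality operator of agent $i$ against $\mu_{k,-i}$ maps $V_k$ to a function between $F_k$ and $F_k+G_k$. This operator is a $\gamma$-contraction, so the best-response value is also within $Lz_k$ of $V_k$. Moreover, $\|F_k+G_k-V_k\|_\infty\le z_k$. Therefore $\mathrm{err}_k\le2Lz_k$, and (16) proves (7).

*Step 4: convergence.* Suppose $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then $\sum\alpha_kz_k<\infty$, so $V_k$ converges by (13).

The quantity $z_k$ is a Lipschitz function of $(\mu_k,V_k)$ on the bounded region of Step 2. Hence $|z_{k+1}-z_k|\le C\alpha_k$ for some constant $C>0$. Suppose $z_k\ge c>0$ infinitely often. Then there are infinitely many disjoint intervals of indices, each with total step size at least $c/(2C)$, on which $z_k\ge c/2$. This contradicts $\sum\alpha_kz_k<\infty$. Thus $z_k\to0$, and so $\mathrm{err}_k\to0$. ∎
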